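# A First-Moment Proof for Enhanced Gaussian Initialization in Hardware-Efficient VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

The Enhanced Gaussian Initialization theorem of Peng et al. bounds from below the mean squared gradient of a variational quantum eigensolver (VQE). It concerns circuits that start in $|0\rangle^{\otimes N}$, apply layers of independent centered Gaussian RX and RY rotations and CZ gates, and end with independent single-qubit 2-designs. Its proof carries second-moment inequalities through the circuit layer by layer. We replace that argument by one exact first-moment identity and one application of the Cauchy–Schwarz inequality. The identity holds because averaging keeps the relevant operator diagonal, so that every CZ gate drops out. The proof is self-contained, gives a slightly stronger bound, and needs no upper limit on the variance.

## 1 Introduction

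The TITAN framework [1] learns which VQE parameters can be frozen, and its training data must come from circuits whose initial gradients do not vanish. The guarantee is the Enhanced Gaussian Initialization theorem, stated quantitatively as Theorem 3 in Appendix C of [1]. For the depth-$L$ circuit of Section 3, angle variance $\gamma^2\le1$, and an $S$-local observable $O=\sum_{\boldsymbol i}\alpha_{\boldsymbol i}P_{\boldsymbol i}$, it asserts that every angle $\theta^{m,n}$ on qubit $n$ satisfies

$$
\mathop{\mathbb E}_{U,\boldsymbol\theta}\left(\frac{\partial f}{\partial\theta^{m,n}}\right)^2\ \ge\ \frac23\,\gamma^2\,\frac{(1-\gamma^2)^{2LS}}{3^S}\sum_{\boldsymbol i:\,i_n\ne0}\alpha_{\boldsymbol i}^2 . \tag{1}
$$

For $\gamma^2=c/L$, it deduces a constant lower bound on the mean squared gradient norm.

We prove both assertions without propagating any squared quantity through the circuit. Instead, we compute the correlation of a partial derivative with its own angle. This correlation is *linear* in the state, so the gates can be averaged separately, and the averaged circuit splits into $N$ non-interacting qubits. Section 4 contains the whole proof. Section 5, which that proof does not need, treats the variant of the circuit described in the main text of [1].

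## 2 Related Works

### 2.1 (i) Second-Moment Recursions

**Small-angle initialization.** Zhang et al. [2] introduced the Gaussian scheme and analyzed local Pauli observables by integrating the squared derivative one layer at a time. Wang et al. [3] adapted the method to narrow uniform distributions and sums of Pauli strings.

**The original proof.** The only earlier proof of Eq. (1) known to us is the one in [1], which follows the same method. It uses a two-copy Pauli twirl, the parameter-shift rule, and four second-moment identities for a rotation. The layers after, at, and before the differentiated gate are then removed in turn, with nonnegative terms discarded along the way.

### 2.2 (ii) Covariance and Curvature Bounds

**Correlating with a parameter.** Bounding a variance from below by a squared covariance is the classical Cramér–Rao argument; see Cacoullos [4]. De Luca et al. [5, Theorem 2] apply it, together with Stein's lemma, to the gradients of Gaussian-initialized IQP circuits, whose gates commute. Our Cauchy–Schwarz step is the same device, and theirs is the closest use of it that we know. Mhiri et al. [6] give related variance bounds in terms of the curvature of the loss.

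### 2.3 (iii) First-Moment Analysis

**Averaged gates.** Kulshrestha et al. [7] factor the first moment of a circuit into averaged gates and show how each gate damps the Pauli operators that anticommute with its generator. They use this as a diagnostic for initializations, while their proof of the absence of barren plateaus follows [2].

**Take-away.** The tools in (ii) and (iii) are known. Our contribution is the product formula of Lemma 1, which lets them replace the recursion in (i) with no loss in the bound.

## 3 Circuit Details

**Observable.** Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(I,X,Y,Z)$. For $\boldsymbol i\in\{0,1,2,3\}^N$, put $P_{\boldsymbol i}=\bigotimes_k\sigma_{i_k}$, and let $|\boldsymbol i|$ be the number of nonzero entries of $\boldsymbol i$. The observable $O=\sum_{\boldsymbol i}\alpha_{\boldsymbol i}P_{\boldsymbol i}$ has real coefficients and is $S$-local, meaning that $\alpha_{\boldsymbol i}=0$ whenever $|\boldsymbol i|>S$.

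**Ansatz.** Write $R_G(s)=e^{-\mathrm isG/2}$. The layers RX and RY apply $R_X$ and $R_Y$ to every qubit, and $\mathrm{CZ}_\ell$ applies CZ gates to an arbitrary set of pairs. Define

$$
W=\prod_{\ell=1}^L\mathrm{CZ}_\ell\,\mathrm{RY}_\ell(\boldsymbol\theta^{2\ell-1})\,\mathrm{RX}_\ell(\boldsymbol\theta^{2\ell}),\qquad
\rho=W\,(|0\rangle\langle0|)^{\otimes N}\,W^\dagger .
$$

With the final layer $U=\bigotimes_{k=1}^NU_k$, the loss is $f=\mathrm{Tr}[O\,U\rho\,U^\dagger]$.

**Initialization.** The angles $\theta^{m,n}$, for $1\le m\le2L$ and $1\le n\le N$, have law $\mathcal N(0,\gamma^2)$. We take $\gamma>0$, since Eq. (1) is trivial for $\gamma=0$. Each $U_k$ is drawn from a unitary 2-design on one qubit: for every two-qubit operator $M$, the mean of $U_k^{\otimes2}M(U_k^\dagger)^{\otimes2}$ equals its Haar average. All the angles and all the $U_k$ are mutually independent.

## 4 Proof for Theorem 1

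There is one lemma for each source of randomness.

**Lemma 1.** *Fix an angle $t=\theta^{m,n}$ and put $\eta=e^{-L\gamma^2}$. Then*

$$
\mathop{\mathbb E}_{\boldsymbol\theta}\,[\,t\,\partial_t\rho\,]=-\gamma^2\bigotimes_{k=1}^N\frac{(1-\delta_{kn})I+\eta Z}{2}. \tag{2}
$$

*Proof.* For $G\in\{X,Y\}$, let $\mathcal R_s$ denote conjugation by $R_G(s)$. This map fixes $I$ and sends $Z$ to $\cos s\,Z-\mathrm i\sin s\,GZ$. For $s\sim\mathcal N(0,\gamma^2)$ and $q=e^{-\gamma^2/2}$, we have $\mathbb E[\cos s]=q$ and $\mathbb E[s\sin s]=\gamma^2q$, while the odd functions $\sin s$ and $s\cos s$ have mean zero. Hence

$$
\mathbb E[\mathcal R_s]:\ I\mapsto I,\ \ Z\mapsto qZ;\qquad\quad
\mathbb E[s\,\partial_s\mathcal R_s]:\ I\mapsto0,\ \ Z\mapsto-\gamma^2qZ. \tag{3}
$$

The operator $t\,\partial_t\rho$ is obtained from $\bigotimes_k(I+Z)/2$ by conjugating with the gates in order, with $t\,\partial_t\mathcal R_t$ in place of $\mathcal R_t$. These linear maps are independent, so the mean of their composition is the composition of their means. Under the averaged maps, the operator remains a tensor product of diagonal matrices: the maps in Eq. (3) preserve this form, and a CZ gate fixes every diagonal operator. Each qubit meets $2L$ rotations and $q^{2L}=\eta$, which gives Eq. (2). □

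**Lemma 2.** *Put $r_{k,a}=\langle0|U_k^\dagger\sigma_aU_k|0\rangle$ and $\phi_{\boldsymbol i}=\prod_kr_{k,i_k}$. Then $\mathbb E_U[\phi_{\boldsymbol i}\phi_{\boldsymbol j}]=3^{-|\boldsymbol i|}\delta_{\boldsymbol i\boldsymbol j}$.*

*Proof.* The product $r_{k,a}r_{k,b}$ is linear in $(U_k|0\rangle\langle0|U_k^\dagger)^{\otimes2}$, so its mean can be computed with $U_k$ Haar distributed. Then $r_{k,0}=1$, and the Bloch vector $(r_{k,1},r_{k,2},r_{k,3})$ is uniform on the unit sphere. By symmetry, $\mathbb E[r_{k,a}r_{k,b}]=0$ for $a\ne b$, and $\mathbb E[r_{k,a}^2]=1/3$ for $a\ne0$. Multiplying over the independent qubits proves the claim. □

**Theorem 1 (Enhanced Gaussian Initialization).** *In the setting of Section 3, for every $\gamma>0$ and all $m,n$,*

$$
\mathop{\mathbb E}_{U,\boldsymbol\theta}\left(\frac{\partial f}{\partial\theta^{m,n}}\right)^2\ \ge\ \gamma^2\sum_{\boldsymbol i:\,i_n\ne0}\alpha_{\boldsymbol i}^2\left(\frac{e^{-2L\gamma^2}}{3}\right)^{|\boldsymbol i|}. \tag{4}
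$$

*In particular, Eq. (1) holds for $\gamma\le1$, even without the factor $2/3$. For $\gamma^2=c/L$ with $c>0$,*

$$
\mathop{\mathbb E}_{U,\boldsymbol\theta}\|\nabla_{\boldsymbol\theta}f\|^2\ \ge\ \frac{2c}{(3e^{2c})^{S}}\sum_{\boldsymbol i}|\boldsymbol i|\,\alpha_{\boldsymbol i}^2 . \tag{5}
$$

*For fixed $c$ and $S$, this is $\Omega(1)$ uniformly in $N$ and $L$, provided that $\sum_{\boldsymbol i\ne\boldsymbol 0}\alpha_{\boldsymbol i}^2=\Omega(1)$.*

*Proof.* Let $t=\theta^{m,n}$. Since $Z=2|0\rangle\langle0|-I$, the single-qubit trace $\frac12\mathrm{Tr}[\sigma_aU_k(bI+\eta Z)U_k^\dagger]$ equals $b$ for $a=0$ and $\eta\,r_{k,a}$ for $a\ne0$. Taking the trace of Eq. (2) against $U^\dagger OU$ therefore gives

$$
\mathop{\mathbb E}_{\boldsymbol\theta}\,[\,t\,\partial_tf\,]=-\gamma^2\sum_{\boldsymbol i:\,i_n\ne0}\alpha_{\boldsymbol i}\,\eta^{|\boldsymbol i|}\phi_{\boldsymbol i}. \tag{6}
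$$

For every fixed $U$, it follows that

$$
\mathop{\mathbb E}_{\boldsymbol\theta}(\partial_tf)^2\ \ge\ \frac{\big(\mathbb E_{\boldsymbol\theta}[\,t\,\partial_tf\,]\big)^2}{\mathbb E[t^2]}
=\gamma^2\Big(\sum_{\boldsymbol i:\,i_n\ne0}\alpha_{\boldsymbol i}\,\eta^{|\boldsymbol i|}\phi_{\boldsymbol i}\Big)^2, \tag{7}
$$

where the inequality is Cauchy–Schwarz. Averaging over $U$ with Lemma 2 proves Eq. (4).

Eq. (1) follows from Eq. (4) because $|\boldsymbol i|\le S$ and $e^{-\gamma^2}\ge1-\gamma^2\ge0$. For Eq. (5), sum Eq. (4) over $m$ and $n$, which counts each $\boldsymbol i$ exactly $2L|\boldsymbol i|$ times, and use $|\boldsymbol i|\le S$ again. □

## 5 Extension to Other Final Layers

The main text of [1] (Theorem 1 of the arXiv version) states a bound of order $1/L$ for a slightly different circuit. There both rotation layers are written as RY, and each $U_k$ is drawn from

$$
\{R_Z(\pm\beta),\ \ R_Y(\beta)R_X(\pm\beta),\ \ R_X(\beta)R_Y(\pm\beta)\}. \tag{8}
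$$

Here $\beta=\pi/4$, or $\beta=\pi/2$ if the gates are read in the convention $e^{-\mathrm isG}$ of [2]. This set is not a 2-design. However, the derivation of Eq. (7) applies to every product unitary $U$ and to any choice of generators from $\{X,Y\}$, so only the last average changes.

**Corollary 1.** *Modify Section 3 by allowing each rotation to have either generator $X$ or $Y$, and by drawing each $U_k$ uniformly from the set (8), with $\beta\in\{\pi/4,\pi/2\}$. Suppose that some nonzero term of $O$ acts on qubit $n$. Among the supports of such terms, let $A$ be maximal under inclusion. There is an absolute constant $\lambda\in(0,1)$ such that, for $\gamma^2=c/L$ and every $m$,*

$$
\mathop{\mathbb E}_{U,\boldsymbol\theta}\left(\frac{\partial f}{\partial\theta^{m,n}}\right)^2\ \ge\ \frac cL\,(\lambda e^{-2c})^{S}\sum_{\boldsymbol i:\,\operatorname{supp}\boldsymbol i=A}\alpha_{\boldsymbol i}^2 ,
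$$

*where $\operatorname{supp}\boldsymbol i=\{k:i_k\ne0\}$.*

*Proof.* The Bloch vector of $U_k|0\rangle$ takes the values

$$
(0,0,1),\qquad(\sin\beta\cos\beta,\ \mp\sin\beta,\ \cos^2\beta),\qquad(\pm\sin\beta,\ -\sin\beta\cos\beta,\ \cos^2\beta).
$$

These points are not coplanar. The covariance matrix $C$ of the Bloch vector therefore satisfies $C\succeq\lambda I_3$ for some absolute $\lambda\in(0,1)$.

Expand the sum in Eq. (7) in the centered variables $\xi_{k,a}=r_{k,a}-\mathbb E\,r_{k,a}$, for $a\ne0$. Each monomial contains at most one variable per qubit, so monomials on different sets of qubits are orthogonal. By maximality, the part on exactly the set $A$ is

$$
\eta^{|A|}\sum_{\operatorname{supp}\boldsymbol i=A}\alpha_{\boldsymbol i}\prod_{k\in A}\xi_{k,i_k}.
$$

Its monomials have Gram matrix $C^{\otimes|A|}\succeq\lambda^{|A|}I$, so its second moment is at least $(\lambda\eta^2)^{|A|}\sum_{\operatorname{supp}\boldsymbol i=A}\alpha_{\boldsymbol i}^2$. The claim follows from Eq. (7), since $\eta=e^{-c}$ and $|A|\le S$. □

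## 6 Limitations

As in [1], the bounds concern mean squared gradients at initialization and do not control the later optimization. We read the conclusion "$\ge\mathcal O(1)$" in [1] as a positive constant lower bound. This requires the non-identity part of $O$ to stay away from zero, as Theorem 1 makes explicit, because $f$ is constant when $O$ is a multiple of the identity. Lemma 1 relies on the diagonal input state and diagonal entangling gates, and we make no claim for general inputs or entanglers.
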